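# Precision Scaling Law of Tuning Bias for Convex Tuning in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a conformal score on its own calibration set perturbs coverage. Zeng, Liu, Jing and Wei (2025) bounded this *tuning bias* by $O(\sqrt{\log|\Lambda|/n})$ for a finite parameter space $\Lambda$ and $n$ calibration points, and claimed $O(\sqrt{d/n})$ for $d$ real parameters. For i.i.d. data and continuously distributed scores, we determine the worst-case bias in two models of convex tuning with $b$ bits of precision. When $d(b+\log n)\le n^{1/4}$, its exact order is
$$\sqrt{\frac dn\Big(1+\frac b{\log n}\Big)}.$$
In the first model, the parameters are fitted one at a time on grids of $2^b$ points. In the second, they are fitted jointly, with smooth Lipschitz losses, a strongly convex penalty and a random linear perturbation of size $2^{-b}$. We also treat temperature scaling fitted by exact maximum likelihood, with the THR score and $3\le K\le\exp(n^{1/5})$ classes. Its worst-case bias has order $\sqrt{(1+\log K/\log n)/n}$. With unrestricted $K$, that bias stays bounded away from zero, so the claimed $O(\sqrt{d/n})$ bound is false in general.

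## 1. Introduction

Split conformal prediction is valid when the score is fixed before the calibration data are seen (Vovk et al., 2005). In practice, a temperature or some aggregation weights are often fitted on those same data. Zeng et al. (2025) observed that simple tuning of this kind barely changes coverage. They proposed a scaling law in the complexity of the parameter space and supported it with two upper bounds.

Their finite-space bound, which extends one of Yang and Kuchibhotla (2025), gives $\sqrt{db/n}$ for $d$ parameters of $b$ bits each. Their infinite-space bound gives $\sqrt{d/n}$ at unlimited precision. The first charges for every bit and the second charges for none. Neither uses the objective being minimized, although the likelihood objectives of temperature and vector scaling are convex.

We show that under convex tuning, **$\log n$ bits of precision cost as much as one parameter**. The lower bounds come from explicit examples. The matching upper bounds are the main work, because uniform convergence cannot prove them: on the same grid, a nonconvex tuner attains the larger finite-space bound.

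Our contributions, for i.i.d. data and continuously distributed scores, are these.

- For convex fits made one coordinate at a time on a grid $\Lambda$, the worst-case bias has order $\sqrt{(d+\log|\Lambda|/\log n)/n}$, provided $d\log n+\log|\Lambda|\le n^{1/4}$. In this setting the finite-space bound can be improved by a factor of up to $\sqrt{\log n}$, and no more.
- In the corresponding range, the same law holds for joint minimization of smooth Lipschitz convex losses with a strongly convex penalty and a random linear perturbation. A polynomially small perturbation already gives $O(\sqrt{d/n})$.
- For exact maximum-likelihood temperature scaling with THR, we find the worst-case order for $3\le K\le\exp(n^{1/5})$. The lower bound extends to all $K\ge3$ and refutes the infinite-space bound of Zeng et al.

## 2. Background

**Conformal prediction.** Let $Z_i=(\boldsymbol x_i,y_i)\in\mathcal Z$, $i\in[n]$, and a test point $Z=(\boldsymbol x,y)$ be i.i.d. with law $P$. Fix $\alpha\in(0,1)$ and put $k=\lceil(n+1)(1-\alpha)\rceil$. The prediction set $\mathcal C(\boldsymbol x)$ contains the labels whose score is at most the $k$-th smallest calibration score. Write
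$$\operatorname{CovGap}(\mathcal C)=|1-\alpha-\mathbb P(y\in\mathcal C(\boldsymbol x))|.$$

**Parameter tuning.** A tuner uses the calibration data to choose $\hat\lambda$ for a jointly measurable family of scores $S^\lambda$. We assume throughout that each $S^\lambda(Z)$ has a continuous distribution function $F_\lambda$. Then $U^\lambda(Z)=F_\lambda(S^\lambda(Z))$ is uniform on $[0,1]$. The coverage conditional on the data and on $\hat\lambda$ is $U^{\hat\lambda}_{(k)}$, the $k$-th smallest of the values $U^{\hat\lambda}(Z_i)$.

**Definition 2.1** (Tuning bias; Zeng et al., 2025). Let $\mathcal C_{\text{hold-out}}$ be the predictor tuned on an independent sample. Then
$$\operatorname{TuningBias}(\mathcal C)=\operatorname{CovGap}(\mathcal C)-\operatorname{CovGap}(\mathcal C_{\text{hold-out}}).$$

Hold-out coverage equals $k/(n+1)$, so
$$\operatorname{CovGap}(\mathcal C)-\frac1n\le\operatorname{TuningBias}(\mathcal C)\le\mathbb E\Big|U^{\hat\lambda}_{(k)}-\frac kn\Big|+\frac2n.\tag{1}$$

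All results assume that $n$ exceeds a constant depending only on $\alpha$. The letters $c,C$ denote positive absolute constants. The constant $c_\alpha>0$ and the constants hidden in $\asymp$ depend only on $\alpha$. Worst cases are taken separately for each $n$.

## 3. A Motivating Example

### 3.1 Tuning Bias from Counts

Put $\bar\alpha=\min(\alpha,1-\alpha)/2$. Give each point a *type* in $\{0,\dots,q\}$ and an independent mark $W$, uniform on $[0,1]$. Type $0$ has probability $1-\bar\alpha$, and each other type has probability $\bar\alpha/q$. Let $N_i$ count the calibration points of type $i$, and let $\nu$ be a mode of $\operatorname{Bin}(n,\bar\alpha/q)$.

We say that the tuned score *favours frequent types* if the following hold for every sample.

- On type $0$, the score is strictly increasing in $W$.
- For $i\ge1$, all possible scores of type $i$ lie below those of type $0$ when $N_i>\nu$, and above them otherwise.

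**Lemma 3.1.** *If $1\le q\le n$ and the tuned score favours frequent types, then it under-covers and $\operatorname{TuningBias}(\mathcal C)\ge c_\alpha\sqrt{q/n}$.*

Appendix B gives the calculation. An unrestricted tuner can report the $q$ bits $\mathbf 1\{N_i>\nu\}$ using $2^q$ candidates. Hence the order $\sqrt{\log|\Lambda|/n}$ is sharp for unrestricted tuners when $2\le|\Lambda|\le2^n$.

### 3.2 Intuitive Explanation

A convex fit of one parameter compares sums with ordered thresholds. It can read several counts from the single sum $\sum_i(n+1)^{i-1}N_i$. To see a low digit, however, it must resolve every higher digit exactly. Each additional count therefore uses about $\log n$ bits. The next section proves that, up to constants, no convex loss or data distribution does better in our models.

## 4. Theoretical Results

### 4.1 Problem Formulation

For a symmetric event $E\subset\mathcal Z^n$ of positive probability, let $\delta(E)$ be the total variation distance between $P$ and the law of $Z_1$ given $E$. We bound the bias by averaging $\delta(E)$ over events that certify the tuner's output. These events have the following form.

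**Definition 4.1** (Cost). Let $T_j=\sum_{i\le n}\phi_j(Z_i)$ for integer-valued functions $\phi_1,\dots,\phi_s$. An event $E=\{(T_1,\dots,T_s)\in G\}$ has *cost at most $L$* if $\mathbb P(E)\ge e^{-L}$ and there are integers $x_j$ and events $B_j$, determined by $T_1,\dots,T_{j-1}$, such that
$$\mathbb P(B_j)\ge e^{-L}\ \text{ for all }j,\qquad\sum_{j=1}^s\log\frac n{p_j}\le L,\quad\text{where }p_j=\mathbb P(T_j=x_j\mid B_j).$$

If $T_j$ takes at most $M$ values, one may take $B_j$ to be the whole space and obtain $p_j\ge1/M$.

To measure the effect of inserting $m$ copies of one point, put
$$f^E_m(z)=\frac{\mathbb P\big((z,\dots,z,Z_{m+1},\dots,Z_n)\in E\big)}{\mathbb P(E)}.$$

**Theorem 4.2** (Copying inequality). *Let $\log n\le L\le n^{0.26}$ and $D=L/\log n$. Let $m$ be an integer between $\frac14\sqrt{n/D}$ and $\sqrt{n/D}$. Every event $E$ of cost at most $L$ satisfies*
$$\delta(E)\le C\sqrt{\frac Dn}\Big(1+\int f_m^E\,dP\Big).$$

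The proof is in Appendix C. For disjoint events $E_\omega$, we have $\sum_\omega\mathbb P(E_\omega)f_m^{E_\omega}(z)\le1$ for every $z$. If each has cost at most $L$, it follows that
$$\sum_\omega\mathbb P(E_\omega)\,\delta(E_\omega)\le C\sqrt{\frac L{n\log n}}.\tag{2}$$
The usual entropy argument gives only $\sqrt{L/n}$.

### 4.2 Convex Tuning in Finite Parameter Space

Let $\Lambda=\Lambda_1\times\dots\times\Lambda_d$, where $\Lambda_j\subset\mathbb R$ has $M_j\ge2$ points. A *stagewise convex tuner* takes $\hat\lambda_j$ to be the smallest minimizer on $\Lambda_j$ of
$$\sum_{i\le n}\ell_j(Z_i,\hat\lambda_1,\dots,\hat\lambda_{j-1},\,\cdot\,),$$
where each real-valued loss $\ell_j$ is convex in its last argument. This includes every one-parameter grid search with a convex per-sample loss. No smoothness or moment condition is imposed, and the scores need not be related to the losses.

**Theorem 4.3.** *Fix $\Lambda$ with $d\log n+\log|\Lambda|\le n^{1/4}$. Over all distributions, scores and stagewise convex tuners,*
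$$\sup\operatorname{TuningBias}(\mathcal C)\asymp\sqrt{\frac1n\Big(d+\frac{\log|\Lambda|}{\log n}\Big)}.$$
*Moreover, $C$ times the right side bounds $\mathbb E|U^{\hat\lambda}_{(k)}-k/n|$ for every rank $k\in[n]$.*

For example, one convex fit over $n^{100}$ candidates has the same worst-case order as a choice between two.

**Application to adaptive tuning by counts.** Suppose an analyst adaptively chooses $q\ge1$ subsets of $\mathcal Z$ and sees the exact number of calibration points in each. These could be the error counts of successive models. Write $P_n$ for the empirical distribution.

**Corollary 4.4.** *If $q\log n\le n^{1/4}$, every set $A$ chosen from the answers satisfies $\mathbb E|P_n(A)-P(A)|\le C\sqrt{q/n}$.*

The description-length argument of Dwork et al. (2015) gives $\sqrt{q\log n/n}$ here. Appendix D proves the theorem and the corollary.

### 4.3 Convex Tuning in Infinite Parameter Space

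Let $\ell(z,\cdot)$ be convex and $C^2$ on $\mathbb R^d$, normalized so that $\|\nabla\ell\|_\infty\le1$. Let $R$ be $C^2$ and strongly convex, with any positive modulus. The *joint convex tuner with precision $b$* is
$$\hat\lambda=\arg\min_{\lambda\in\mathbb R^d}\Big\{R(\lambda)+\sum_{i\le n}\ell(Z_i,\lambda)-\langle\xi,\lambda\rangle\Big\},$$
where $\xi$ is independent of the data and uniform on $[-2^{-b},2^{-b}]^d$.

**Theorem 4.5.** *Let $b\ge2$ and $d(b+\log n)\le n^{1/4}$. Over all distributions, scores and joint convex tuners with precision $b$,*
$$\sup\operatorname{TuningBias}(\mathcal C)\asymp\sqrt{\frac dn\Big(1+\frac b{\log n}\Big)}.$$

Appendix E contains the proof. The bound involves neither a condition number nor continuity of $S^\lambda$ in $\lambda$.

**Application to confidence calibration.** Consider vector scaling (Guo et al., 2017) with $K$ classes, bounded logits and any positive ridge penalty. Perturb the normalized likelihood objective at scale $n^{-A}$, for a fixed $A\ge1$. Within its range, Theorem 4.5 bounds the bias by $C\sqrt{AK/n}$.

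Temperature scaling can be analysed with no rounding, penalty or perturbation. Let $g(z)\in\mathbb R^{K-1}$ list the wrong-class logits minus the true-class logit. At inverse temperature $\beta$, the negative log-likelihood and the THR score (Sadinle et al., 2019) are
$$\ell(g,\beta)=\log\Big(1+\sum_je^{\beta g_j}\Big),\qquad S^\beta(z)=1-e^{-\ell(g(z),\beta)}.$$
Fix any nondegenerate compact interval $I\subset(0,\infty)$. Let $\hat\beta$ be the smallest minimizer of $\sum_i\ell(g(Z_i),\beta)$ on $I$.

**Theorem 4.6.** *For $3\le K\le\exp(n^{1/5})$, over all distributions and pretrained logits,*
$$\sup\operatorname{TuningBias}(\mathcal C_{\rm TS})\asymp\sqrt{\frac1n\Big(1+\frac{\log K}{\log n}\Big)}.$$
*For every $K\ge3$, the supremum is at least $c_\alpha$ times the minimum of $1$ and the right side.*

Appendix F proves both directions. For two classes the bias is zero (Zeng et al., Proposition 5.1). For $K\ge3$, the worst-case bias is $O(n^{-1/2})$ exactly when $K$ grows at most polynomially in $n$.

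Taking $K\ge n^n$ gives constant bias with one parameter. This contradicts Proposition 4.6 of Zeng et al., which claims $C\sqrt{(d+1)/n}$ with a universal constant. The faulty step is their Lemma D.5: continuity and boundedness in $d$ parameters do not bound the VC dimension by $d+1$.

## 5. Discussion of Potential Solutions

**Fewer parameters and order preservation.** Zeng et al. recommend weight sharing and constraints that preserve the ranking of labels. Temperature scaling has one parameter and preserves that ranking. Theorem 4.6 shows that these two properties alone give no vanishing guarantee that is uniform in $K$.

**Limited precision.** In the models and ranges of Theorems 4.3 and 4.5, keeping $O(\log n)$ bits per parameter secures the rate $\sqrt{d/n}$. Using fewer bits cannot improve the worst-case order. Letting $b/\log n\to\infty$ makes it worse.

## 6. Related Works

**Conformal prediction.** The closest bounds are the finite-class bound of Yang and Kuchibhotla (2025), the uniform-convergence bounds of Bai et al. (2022), and those of Zeng et al. (2025). Liang et al. (2024) restore validity after selection by modifying the prediction set. Wu et al. (2026) compare Bonferroni-corrected reuse with splitting. Park et al. (2020) noted that with three classes, a temperature can reorder confidences across inputs. Our temperature example relies on this effect.

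**Adaptive data analysis.** Alabdulmohsin (2015) relates generalization to the total variation between one observation's prior and posterior. Dwork et al. (2015) bound overfitting by description length. Hiding data in low-order digits is folklore in this area, and Lemma 3.1 resembles the attack of Blum and Hardt (2015). Objective perturbation and its change-of-variables analysis come from Chaudhuri et al. (2011), whose privacy guarantee uses much larger noise.

**Random walks.** Lemma A.1 is modelled on the Li–Yau inequality (Li and Yau, 1986; see Bauer et al., 2015, for graphs). Lemma A.2 adapts the control of smoothness by entropy increments used by Benjamini et al. (2015). Reading $L/\log n$ as a dimension is suggested by inverse Littlewood–Offord theory (Nguyen and Vu, 2011). We prove the versions we need.

## 7. Conclusion

In the convex models studied here, worst-case tuning bias is governed by the number of parameters plus the number of bits divided by $\log n$. For likelihood-fitted temperature scaling with THR, $\log K$ takes the place of the number of bits.

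**Limitation.** The upper bounds are proved only in the stated ranges, and their constants are too large for numerical use. They do not cover nonconvex objectives such as set size, or deterministic rounding of an unperturbed joint minimizer in several dimensions. The temperature example uses very precisely chosen logits, so it does not describe typical classifiers.

## References

- Alabdulmohsin (2015). Algorithmic stability and uniform generalization. *NeurIPS*.
- Bai, Mei, Wang, Zhou, Xiong (2022). Efficient and differentiable conformal prediction with general function classes. *ICLR*.
- Bauer, Horn, Lin, Lippner, Mangoubi, Yau (2015). Li–Yau inequality on graphs. *J. Differential Geom.*
- Benjamini, Duminil-Copin, Kozma, Yadin (2015). Disorder, entropy and harmonic functions. *Ann. Probab.*
- Blum, Hardt (2015). The Ladder: a reliable leaderboard for machine learning competitions. *ICML*.
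- Chaudhuri, Monteleoni, Sarwate (2011). Differentially private empirical risk minimization. *JMLR*.
- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth (2015). Generalization in adaptive data analysis and holdout reuse. arXiv:1506.02629.
- Guo, Pleiss, Sun, Weinberger (2017). On calibration of modern neural networks. *ICML*.
- Li, Yau (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.*
- Liang, Zhu, Barber (2024). Conformal prediction after data-dependent model selection. arXiv:2408.07066.
- Nguyen, Vu (2011). Optimal inverse Littlewood–Offord theorems. *Adv. Math.*
- Park, Bastani, Matni, Lee (2020). PAC confidence sets for deep neural networks via calibrated prediction. arXiv:2001.00106.
- Sadinle, Lei, Wasserman (2019). Least ambiguous set-valued classifiers with bounded error levels. *JASA*.
- Vovk, Gammerman, Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
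- Wu, Yu, Kaski, Caprio (2026). Conformal structure optimisation under a matched guarantee. arXiv:2612.00622.
- Yang, Kuchibhotla (2025). Selection and aggregation of conformal prediction sets. *JASA*.
- Zeng, Liu, Jing, Wei (2025). Parametric scaling law of tuning bias in conformal prediction. *ICML*; arXiv:2502.03023.

## Appendix A. Some Useful Lemmas

For a probability mass function $\mu$ on an integer lattice, write
$$h(\mu,v)=\sum_x\big(\sqrt{\mu(x-v)}-\sqrt{\mu(x)}\big)^2.$$

**Lemma A.1** (Approximate log-convexity). *Let $T=\tau^1+\dots+\tau^r$, with i.i.d. summands of law $\mu$. Suppose $h=h(\mu,v)\le1/64$ and $0<\gamma\le r/8$. For every set $G$,*
$$\sqrt{\mathbb P(T+v\in G)\,\mathbb P(T-v\in G)}\ge e^{-32h/r-12\gamma/r^2}\big(\mathbb P(T\in G)-4e^{-\gamma}\big).$$

*Proof.* Put $a_\pm(x)=\min\{1,\mu(x\pm v)/\mu(x)\}$ on the support of $\mu$, and $a_\pm=0$ elsewhere. Then
$$\mu(x)a_-(x)=\mu(x-v)a_+(x-v).\tag{3}$$
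Since $1-a\le2(1-\sqrt a)$, we have $\mathbb E_\mu(1-a_\pm)^2\le4h$. Together with (3), this gives $\mathbb E_\mu a_+=\mathbb E_\mu a_-\ge3/4$. Define
$$A_\pm=\sum_ja_\pm(\tau^j),\qquad Y_\pm=\sum_ja_\mp(\tau^j)\big[a_\pm(\tau^j\mp v)-a_\pm(\tau^j)\big].$$

When $A_+>0$, choose $j$ with probability $a_+(\tau^j)/A_+$ and add $v$ to $\tau^j$. By (3), the resulting subprobability law has density
$$\rho_+=\sum_{j:\,a_-(\tau^j)>0}\frac{a_-(\tau^j)}{A_++a_+(\tau^j-v)-a_+(\tau^j)}$$
with respect to $\mu^{\otimes r}$. Define $\rho_-$ symmetrically. Then
$$\mathbb P(T\pm v\in G)\ge\mathbb E[\mathbf 1\{T\in G\}\rho_\pm].\tag{4}$$
When $A_+,A_->0$, Cauchy–Schwarz gives $\rho_\pm\ge A_\mp^2/(A_+A_-+Y_\pm)$.

Each summand of $Y_+$ lies in $[-1,1]$. By (3), its mean is
$$\mathbb E_\mu[a_+^2-a_+a_-]=\mathbb E_\mu[(1-a_+)(a_--a_+)]\le\mathbb E_\mu(1-a_+)^2\le4h.$$
Its second moment is at most $\mathbb E_\mu[a_+(1-a_+)^2]+\mathbb E_\mu(1-a_+)^2\le8h$. The same bounds hold for $Y_-$.

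Bernstein's inequality gives $\mathbb P(Y_\pm>8rh+3\gamma)\le e^{-\gamma}$. Hoeffding's inequality gives $\mathbb P(A_\pm<r/2)\le e^{-r/8}\le e^{-\gamma}$. Outside these four events,
$$\sqrt{\rho_+\rho_-}\ge\frac{A_+A_-}{A_+A_-+8rh+3\gamma}\ge e^{-32h/r-12\gamma/r^2}.$$
Multiply the two inequalities in (4) and apply Cauchy–Schwarz. ∎

**Lemma A.2** (Smoothness over time). *Let $v$ map $\mathcal Z$ to an integer lattice. Let $\mu_t$ be the law of the sum of $v$ over a Poisson process of intensity $tP$. Put $H(t)=\int h(\mu_t,v(z))\,dP(z)$. For $0<\varepsilon\le1$, define $H_\varepsilon(t)$ in the same way, with $\mu_t+\varepsilon$ under both square roots. Then $H_\varepsilon$ is nonincreasing, and*
$$\int_0^\infty H_\varepsilon(t)\,dt\le2\log\frac2\varepsilon,\qquad H(t)\le9H_\varepsilon(t)+2\mu_t\{x:\mu_t(x)<\varepsilon\}.$$

*Proof.* The function $(\sqrt{u+\varepsilon}-\sqrt{u'+\varepsilon})^2$ is jointly convex, and $\mu_{t+t'}$ is an average of translates of $\mu_t$. Jensen's inequality gives monotonicity.

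Let $\Phi(u)=(u+\varepsilon)\log(1+u/\varepsilon)-u\ge0$. The inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ yields
$$\Phi(u')-\Phi(u)-\Phi'(u)(u'-u)\ge(\sqrt{u'+\varepsilon}-\sqrt{u+\varepsilon})^2.$$
The path $\mu_t$ is continuously differentiable in $\ell^1$, with $\dot\mu_t(x)=\int[\mu_t(x-v(z))-\mu_t(x)]\,dP(z)$. Take $u=\mu_t(x)$ and $u'=\mu_t(x-v(z))$, sum over $x$, and integrate over $z$. The first two terms cancel, leaving
$$-\frac d{dt}\sum_x\Phi(\mu_t(x))\ge H_\varepsilon(t).$$
The sum is nonnegative and starts at $\Phi(1)\le2\log(2/\varepsilon)$. This proves the integral bound.

If $\max(u,u')\ge\varepsilon$, then $\sqrt{u+\varepsilon}+\sqrt{u'+\varepsilon}\le3(\sqrt u+\sqrt{u'})$, so
$$(\sqrt u-\sqrt{u'})^2\le9(\sqrt{u+\varepsilon}-\sqrt{u'+\varepsilon})^2.$$
Otherwise, use $(\sqrt u-\sqrt{u'})^2\le u+u'$. Summing proves the last claim. ∎

## Appendix B. Proof of Lemma 3.1

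Let $J=\{i\ge1:N_i>\nu\}$ and $N_J=\sum_{i\in J}N_i$. Except with probability $e^{-\bar\alpha^2n/2}$, we have $n-N_0\le3\bar\alpha n/2$, which implies $1\le k-N_J\le N_0$. The threshold is then the $(k-N_J)$-th smallest score of type $0$. Given the counts, the expected coverage is
$$\frac{\bar\alpha|J|}q+(1-\bar\alpha)\frac{k-N_J}{N_0+1}.$$
This expression is always $O(n)$, so the exceptional event contributes $o(1/n)$, uniformly in $q$.

Let $N^+$ denote the counts in a sample of size $n+1$. Comparing multinomial probabilities gives, for any function $\chi$,
$$(1-\bar\alpha)\,\mathbb E\frac{\chi(N_1,\dots,N_q)}{N_0+1}=\frac{\mathbb E[\chi(N_1^+,\dots,N_q^+)\mathbf 1\{N_0^+\ge1\}]}{n+1}.$$
Also, $\mathbb P(N_0^+=0)=\bar\alpha^{n+1}$ and
$$\mathbb E[N_i^+\mathbf 1\{N_i^+>\nu\}]=(n+1)\frac{\bar\alpha}q\,\mathbb P(N_i\ge\nu).$$
The marginal coverage is therefore
$$\frac k{n+1}-\bar\alpha\,\mathbb P(N_1=\nu)+o(1/n).$$
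By Chebyshev's inequality, $N_1$ puts mass at least $3/4$ on at most $5\sqrt{n/q}$ integers. Hence $\mathbb P(N_1=\nu)\ge\frac3{20}\sqrt{q/n}$. Now apply (1). ∎

## Appendix C. Proof of Theorem 4.2

Write $f_i=f_i^E$ and $v(z)=(1,\phi_1(z),\dots,\phi_s(z))$, and define $\mu_t$ as in Lemma A.2. In this proof, $T=(T_0,\dots,T_s)$ has law $\mu_n$. Given $T_0=n$, its other coordinates have the law in Definition 4.1. The Poisson probabilities $\pi_i=\mathbb P(T_0=i)$ satisfy
$$\pi_{n-1}=\pi_n=\max_i\pi_i\ge\frac1{3\sqrt n}.$$

**Step 1: block sums rarely have small mass.** Let $r\le n/2$ be a positive integer and $t=n/r$. We claim that
$$\mu_t\{x:\mu_t(x)<e^{-3L}\}\le2L^2/r.\tag{5}$$

Write $T=\tau^1+\dots+\tau^r$, with independent blocks of law $\mu_t$. Put $B_j'=B_j\cap\{T_0=n\}$ for $j\ge1$. Let $B_0'$ be the whole space, $x_0=n$ and $p_0=\pi_n$.

Call a block *$j$-light* if its $j$-th coordinate takes a value whose conditional probability, given the block's earlier coordinates, is less than $p_j/n$. Condition on the coordinates of $\tau^1$ before $j$ and on all other blocks. This determines whether $B_j'$ occurs, and exactly one value of $\tau^1_j$ makes $T_j=x_j$. Thus
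$$\mathbb P(B_j',\ T_j=x_j,\ \tau^1\text{ is }j\text{-light})\le\mathbb P(B_j')\,p_j/n.$$
A union bound over the blocks gives
$$\mathbb P(\text{no block is }j\text{-light})\ge\mathbb P(B_j')\,p_j/2\ge e^{-2L}.$$
For $j\ge1$, the last step uses $p_j\ge ne^{-L}$ and $\mathbb P(B_j')\ge\pi_ne^{-L}$. For $j=0$, it uses $L\ge\log n$.

By independence, a single block is $j$-light with probability at most $2L/r$. A value that is $j$-light for no $j$ has mass at least $\prod_{j=0}^s(p_j/n)\ge e^{-3L}$. Since $s+1\le L/\log n+1\le L$, claim (5) follows.

**Step 2: choosing the block size.** There are at least $c\log n$ values $t=n/2^i$ in $[n^{0.3},n^{0.35}]$, and the corresponding intervals $(t/2,t]$ are disjoint. By Lemma A.2 with $\varepsilon=e^{-3L}$, one of these values satisfies $tH_\varepsilon(t)\le CD$. Fix it and put $r=n/t$. By (5),
$$H(t)\le\frac{CD}t+\frac{4L^2t}n\le\frac{CD}t,\tag{6}$$
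after enlarging $C$, because $Lt^2/n\le n^{-0.04}\le1/\log n$.

Write $h_z=h(\mu_t,v(z))$, and call $z$ *good* if $h_z\le L/t$. Markov's inequality gives $P(\text{not good})\le CD/L$. Put
$$\kappa_z=\frac{64h_z}r+\frac1n.$$
By (6), $\int\kappa_z\,dP\le CD/n$. For good $z$, we have $\kappa_z\le65L/n$ and $h_z\le1/64$.

**Step 3: from one copy to $m$ copies.** Fix a good $z$ with $f_1(z)\ge1$, and define
$$u(i)=\mathbb P\big(T+iv(z)\in\{n\}\times G\big)=\pi_{n-i}\,\mathbb P(E)f_i(z).$$
Then $u(0)\ge e^{-2L}$, $u(1)/u(0)=f_1(z)$, and $u(m)/u(0)\le f_m(z)$.

Apply Lemma A.1 to translates of $\{n\}\times G$, with $\gamma=100L$. Here $\gamma\le r/8$ and $\gamma/r^2\le100n^{-1.04}$. For large $n$ we obtain
$$u(i+1)u(i-1)\ge e^{-\kappa_z}u(i)^2\qquad\text{whenever }u(i)\ge e^{-50L}.$$
Induction on $i\le m$ gives
$$\frac{u(i)}{u(i-1)}\ge f_1(z)e^{-(i-1)\kappa_z},\qquad u(i)\ge u(0)f_1(z)^ie^{-\kappa_zi(i-1)/2}\ge e^{-35L}.$$
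The last inequality uses $m\le\sqrt n$ and keeps the induction going. Taking $i=m$ and using $\log x\le x$, we conclude that every good $z$ satisfies
$$\log_+f_1(z)\le\frac{f_m(z)}m+\frac{m\kappa_z}2.\tag{7}$$
When $f_1(z)<1$, this holds trivially.

**Step 4: integration.** The density of $Z_1$ given $E$, with respect to $P$, is $f_1$. So $\delta(E)=\int(f_1-1)_+\,dP$. Relative entropy with respect to a product measure is superadditive, and $E$ is symmetric. Therefore
$$\int(\sqrt{f_1}-1)^2\,dP\le\int f_1\log f_1\,dP\le\frac1n\log\frac1{\mathbb P(E)}\le\frac Ln.$$

On good points, use (7) and $(f-1)_+\le\log_+f+2(\sqrt f-1)^2$. Elsewhere, use $(f-1)_+\le2|\sqrt f-1|+(\sqrt f-1)^2$ and Cauchy–Schwarz. This gives
$$\delta(E)\le\frac1m\int f_m\,dP+\frac{CmD}n+\frac{2L}n+2\sqrt{\frac{CD}L\cdot\frac Ln}.$$
The theorem follows from the choice of $m$ and from $L/n\le\sqrt{D/n}$. ∎

## Appendix D. Proof of Theorem 4.3 and Corollary 4.4

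**Upper bound.** Fix a stage $j$ and the values of the earlier parameters. The slopes of the loss between consecutive grid points are functions $\psi_1\le\dots\le\psi_{M_j-1}$ of $z$. With $V_l=\sum_i\psi_l(Z_i)$, the selected index is
$$1+\#\{l:V_l<0\}.$$
Conversely, any ordered slopes define a convex loss by linear interpolation.

We may assume that $\mathbb P(V_l=0)=0$ for all of these finitely many sums. Indeed, adding $\epsilon>0$ to every slope achieves this for all but countably many $\epsilon$. It changes the output with probability tending to zero as $\epsilon\downarrow0$.

We build a tree of events that certify the successive choices. Its root is the whole space, and nodes of probability zero are dropped. Let $B$ be a node that certifies the choices before stage $j$. Put $\eta=1/(n^2M_j)$ and choose quantiles $\theta_l>0$ with
$$\mathbb P(|V_l|<\theta_l\mid B)\le\eta\le\mathbb P(|V_l|\le\theta_l\mid B).$$
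Define $T_l=\sum_i\lfloor n\psi_l(Z_i)/\theta_l\rfloor$. Since $nV_l/\theta_l-n<T_l\le nV_l/\theta_l$, the following hold.

- If $T_l\ge0$, then $V_l\ge0$. If $T_l\le-n$, then $V_l<0$.
- If $-n<T_l<0$, then $|V_l|<\theta_l$.
- If $|V_l|\le\theta_l$, then $T_l\in(-2n,n]$. So some value of $T_l$ has probability at least $\eta/(3n)$ given $B$.

The $l$-th child of $B$ is $B\cap\{T_{l-1}\le-n,\ T_l\ge0\}$, with the undefined condition omitted at either end. It certifies that index $l$ is chosen. Together, the children miss at most a fraction $n^{-2}$ of $B$.

Split the leaf that certifies $\lambda$ according to the index $a\in[n]$ for which
$$\#\{i:U^\lambda(Z_i)\le(a-1)/n\}<k\le\#\{i:U^\lambda(Z_i)\le a/n\}.\tag{8}$$
There is at most one such $a$, and almost surely exactly one. We obtain at most $n|\Lambda|$ disjoint events $E_\omega$.

Put $L=20(d\log n+\log|\Lambda|)$ and discard the events of probability below $e^{-L}$. The remaining events have total probability at least $1-2/n$. Each has cost at most $L$. To see this, list the sums used along its path, with their parent nodes as conditioning events, followed by the two counts in (8). The sum in Definition 4.1 is then at most
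$$2\sum_j\log(3n^4M_j)+2\log(n(n+1))\le L.$$

Take expectations in (8) given $E_\omega$. By symmetry,
$$\frac{a-1}n-\delta(E_\omega)\le\frac kn\le\frac an+\delta(E_\omega).$$
On $E_\omega$ we have $U^{\hat\lambda}_{(k)}\in((a-1)/n,a/n]$, and hence
$$|U^{\hat\lambda}_{(k)}-k/n|\le\delta(E_\omega)+1/n.\tag{9}$$
Since $L\le20n^{1/4}\le n^{0.26}$ for large $n$, inequality (2) bounds $\mathbb E|U^{\hat\lambda}_{(k)}-k/n|$ as claimed. The argument works for every rank $k$. Inequality (1) then bounds the bias.

**Lower bound.** Assign to stage $j$ its own
$$q_j=1+\lfloor\log(M_j/2)/\log(n+1)\rfloor$$
nonzero types from Section 3.1. Let $x(z)=(n+1)^{i-1}$ on the $i$-th of these types, and $x(z)=0$ elsewhere. Their counts are the base-$(n+1)$ digits of $X=\sum_ix(Z_i)$.

The range of $X$ splits into at most $2(n+1)^{q_j-1}\le M_j$ intervals on which all the bits $\mathbf 1\{N_i>\nu\}$ for these types are constant. Choose half-integers $c_1\le\dots\le c_{M_j-1}$ that include the boundaries between these intervals. With slopes $\psi_l=c_l/n-x$, the selected index determines the bits.

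Let $S^\lambda=W$ on type $0$. On type $i\ge1$, let $S^\lambda=W-2$ if the bit encoded by $\lambda$ is one, and $W+2$ otherwise. This tuned score favours frequent types. Apply Lemma 3.1 with $q=\sum_jq_j\ge c(d+\log|\Lambda|/\log n)$. ∎

**Proof of Corollary 4.4.** Condition on the analyst's randomness and append $A$ as a last query. The at most $(n+1)^{q+1}$ transcripts define disjoint events. Put $L=20q\log n$. The transcripts of probability below $e^{-L}$ have total probability at most $1/n$, and the others have cost at most $L$. On a transcript event $E$, the value $P_n(A)$ is constant and equals $\mathbb P(Z_1\in A\mid E)$. It is thus within $\delta(E)$ of $P(A)$. Apply (2). ∎

## Appendix E. Proof of Theorem 4.5

**Upper bound.** Put $\sigma=2^{-b}$ and $\mathcal L=R+\sum_i\ell(Z_i,\cdot)$. By strong convexity, $\nabla\mathcal L$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Given any sample, $\hat\lambda$ therefore has density
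$$(2\sigma)^{-d}\,\mathbf 1\{\|\nabla\mathcal L(\lambda)\|_\infty\le\sigma\}\det\nabla^2\mathcal L(\lambda).\tag{10}$$

Write $\nabla^2\mathcal L=\Gamma\Gamma^\top$, where $\Gamma$ concatenates the positive semidefinite square roots of the $n+1$ Hessians. Expand the determinant by Cauchy–Binet, and group the terms by the set $J$ of sample points whose columns they use:
$$\det\nabla^2\mathcal L(\lambda)=\sum_{J\subset[n],\,|J|\le d}Q(\lambda;Z_J).\tag{11}$$
Each $Q$ is nonnegative and symmetric in the points $Z_J$. Thus each term of the Jacobian involves at most $d$ observations, which we will condition on.

Let $A_{\lambda,a}$ be the event that (8) holds and
$$\Big\|\nabla R(\lambda)+\frac\sigma{n^3}\sum_i\Big\lfloor\frac{n^3}\sigma\nabla\ell(Z_i,\lambda)\Big\rfloor\Big\|_\infty\le\sigma(1-n^{-2}),$$
with coordinatewise floors. The rounding error is at most $\sigma/n^2$, so this event implies $\|\nabla\mathcal L(\lambda)\|_\infty\le\sigma$. Conversely, if $\|\xi\|_\infty\le\sigma(1-2n^{-2})$, the displayed condition holds at $\hat\lambda$. By (10) and Fubini's theorem, all $U^{\hat\lambda}(Z_i)$ are almost surely positive, so (8) holds at $\hat\lambda$ for some $a$. Hence the sample lies in some $A_{\hat\lambda,a}$ with probability at least $1-2d/n^2$.

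Consider labels $\omega=(\lambda,a,p,z_1,\dots,z_p)$ with $0\le p\le d$. Let $E_\omega\subset\mathcal Z^{n-p}$ be the section of $A_{\lambda,a}$ obtained by fixing $p$ points at $z_1,\dots,z_p$. Using counting measure for $a$ and $p$, define
$$w(d\omega)=(2\sigma)^{-d}\binom npQ(\lambda;z_{1:p})\,\mathbf 1\{\|\nabla R(\lambda)\|_\infty\le n+1\}\,d\lambda\,P^{\otimes p}(dz_{1:p}).$$
The indicator equals one whenever $A_{\lambda,a}$ is nonempty. By (10) and (11), the joint law of $\hat\lambda$ and the unordered sample, restricted to the events $A_{\hat\lambda,a}$, is the following mixture. Draw $\omega$ from $\mathbb P(E_\omega)w(d\omega)$, then draw the other $n-p$ points from $P^{\otimes(n-p)}$ conditioned on $E_\omega$.

Where $\|\nabla R\|_\infty\le n+1$, we have $\|\nabla\mathcal L\|_\infty\le2n+1$. Changing variables bounds the total mass of $w$ by $n((2n+1)/\sigma)^d$.

Put $L=20d(b+\log n)$ and discard the labels with $\mathbb P(E_\omega)<e^{-L}$. They carry probability at most $1/n$. Each remaining event is determined by two counts and by $d$ integer sums, each taking at most $4n^4/\sigma$ values. It therefore has cost at most $L$.

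Let $D=L/\log n$ and $m=\lfloor\frac12\sqrt{n/D}\rfloor$. Fix $z$, and apply (10) to a sample consisting of $m$ copies of $z$ and $n-m$ independent points. Keep only the terms of (11) for which $J$ avoids the copies. Since the total probability is one,
$$\int\frac{\binom{n-m}p}{\binom np}\,\mathbb P(E_\omega)f_m^{E_\omega}(z)\,w(d\omega)\le1,$$
where the integral runs over the retained labels. The ratio of binomial coefficients is at least $1-dm/n\ge1/2$. Theorem 4.2, applied at sample size $n-p$, now gives
$$\int\mathbb P(E_\omega)\,\delta(E_\omega)\,w(d\omega)\le C\sqrt{D/n}.$$

Removing $p$ points changes any empirical proportion by at most $p/n$. So (9) holds under each label with $(d+1)/n$ in place of $1/n$. Integrating and applying (1) proves the upper bound.

**Lower bound.** Give each coordinate its own $q_0=1+\lfloor(b-2)\log2/\log(n+1)\rfloor$ types. Put $x_j(z)=(n+1)^{i-q_0}$ on the $i$-th type of coordinate $j$, and $x_j(z)=0$ elsewhere. Take $R(\lambda)=\|\lambda\|_2^2/2$ and $\ell(z,\lambda)=-\langle x(z),\lambda\rangle$. Then
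$$\hat\lambda=\sum_ix(Z_i)+\xi.$$
Each coordinate of the sum is a multiple of $(n+1)^{1-q_0}\ge4\sigma$. Rounding $\hat\lambda$ therefore recovers every count. Use the scores of Appendix D and apply Lemma 3.1 with $q=dq_0$. ∎

## Appendix F. Proof of Theorem 4.6

We use a standard consequence of Rolle's theorem: a nonzero real exponential sum with $N$ terms has at most $N-1$ real zeros, counted with multiplicity.

**Upper bound.** For independent $Z,Z'\sim P$, define a measure on $I$ by
$$\rho(J)=\mathbb E\,\#\{\beta\in J:S^\beta(Z)=S^\beta(Z')\}.$$
A tie at any fixed $\beta$ has probability zero. Hence the two score curves are almost surely not identical, and $\rho$ has no atoms. The zero bound gives $\rho(I)\le2K$. Divide $I$ at points $\beta_0<\dots<\beta_M$ into $M=2Kn^2$ intervals, each of $\rho$-measure at most $n^{-2}$.

Let $\hat\lambda$ be the least of $\beta_1,\dots,\beta_M$ that is at least $\hat\beta$. For $1\le l<M$, we have $\hat\beta\le\beta_l$ exactly when $\sum_i\partial_\beta\ell(g(Z_i),\beta_l)\ge0$. These derivatives are ordered in $l$, so $\hat\lambda$ is a one-stage convex tuner.

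Let $e_l(z)$ be the probability that the score curves of $z$ and $Z'$ meet in $[\beta_{l-1},\beta_l]$. Throughout that interval, the intermediate value theorem gives
$$|U^\beta(z)-U^{\beta_l}(z)|\le e_l(z).$$
Since $\mathbb Ee_l(Z)\le n^{-2}$, we have $P(e_l>1/n)\le1/n$.

Put $k_0=\lceil\log(nM)\rceil+2$. By Chernoff's inequality and a union bound, with probability at least $1-1/n$, every $l$ has at most $k_0$ calibration points with $e_l>1/n$. On that event,
$$U^{\hat\lambda}_{(k-k_0)}-\frac1n\le U^{\hat\beta}_{(k)}\le U^{\hat\lambda}_{(k+k_0)}+\frac1n.$$
For large $n$, we have $k_0\le\sqrt n$, $k\pm k_0\in[n]$ and $\log n+\log M\le n^{1/4}$. Theorem 4.3 at these two ranks, followed by (1), gives the upper bound.

**Lower bound.** Let $q$ be the largest integer with $q\le n$ and $2(n+1)^{q-1}\le K-1$. Then $q\ge c\min\{n,1+\log K/\log n\}$. We construct logit gaps $g^0,\dots,g^q$ for the types of Section 3.1.

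Fix an interior point $\beta_*$ of $I$. Give $g^0$ any $K-2$ distinct negative coordinates, and choose its remaining coordinate positive so that $\sum_jg_j^0e^{\beta_*g_j^0}=0$. Then $\ell(g^0,\cdot)$ has positive second derivative and is minimized at $\beta_*$. Put $\Delta_g=\ell(g,\cdot)-\ell(g^0,\cdot)$. The empirical objective is
$$n\,\ell(g^0,\beta)+\sum_{i\ge1}N_i\Delta_{g^i}(\beta).\tag{12}$$

Keep all $g^i$ in a sufficiently small neighbourhood of $g^0$. Then, for all real $N_i\in[0,n+1]$, objective (12) has positive second derivative on $I$. Its minimizer is interior and depends smoothly on the $N_i$ and the $g^i$.

We choose $g^1,g^2,\dots$ in turn, keeping the later vectors equal to $g^0$. After step $i$, the minimizers $\beta(N)$, for $N\in\{0,\dots,n\}^i$, will have two properties.

1. They are all distinct.
2. For $l\le i$, the value $\Delta_{g^l}(\beta(N))$ is negative if $N_l>\nu$ and positive otherwise.

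Both are trivial for $i=0$. Suppose they hold after step $i-1$. Let $\mathcal N=\{0,\dots,n\}^{i-1}$. For $N\in\mathcal N$, write $\beta(N,s;g)$ for the minimizer when $N_i=s$ and $g^i=g$. Define
$$\Psi(g)=\Big(\Delta_g\big(\beta(N,\nu+\tfrac12;g)\big)\Big)_{N\in\mathcal N}.$$
Since $\Delta_{g^0}\equiv0$, we have $\Psi(g^0)=0$. The derivative of $\Psi$ at $g^0$ in direction $w$ is $(\zeta_w(\beta(N)))_{N\in\mathcal N}$, where
$$\zeta_w(\beta)=\frac{\beta\sum_jw_je^{\beta g_j^0}}{1+\sum_je^{\beta g_j^0}}.$$

Restrict $w$ to its first $2|\mathcal N|\le K-1$ coordinates. By the zero bound and property 1, the linear map
$$w\mapsto\big(\zeta_w(\beta(N)),\ \zeta_w'(\beta(N))\big)_{N\in\mathcal N}$$
is injective, hence bijective. In particular, the derivative of $\Psi$ at $g^0$ is onto. Choose $w$ so that all the values equal $0$ and all the derivatives equal $1$. The implicit function theorem gives a curve
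$$g(\epsilon)=g^0+\epsilon w+o(\epsilon),\qquad\Psi(g(\epsilon))=0.$$

As $\epsilon\downarrow0$, we have $\Delta_{g(\epsilon)}'/\epsilon\to\zeta_w'$ uniformly on $I$. Also, $\beta(N,s;g(\epsilon))\to\beta(N)$ uniformly in $s\in[0,n+1]$. So for small $\epsilon$, the derivative $\Delta_{g(\epsilon)}'$ is positive on an interval around each $\beta(N)$ that contains all the minimizers $\beta(N,s;g(\epsilon))$.

Differentiating the first-order condition of (12) shows that $\beta(N,s;g(\epsilon))$ is strictly decreasing in $s$. Hence $\Delta_{g(\epsilon)}(\beta(N,s;g(\epsilon)))$ is strictly decreasing too, and it vanishes at $s=\nu+\frac12$. This proves property 2 for $l=i$, and distinctness across values of $s$. The earlier strict signs, and distinctness across $N\in\mathcal N$, persist for small $\epsilon$. Setting $g^i=g(\epsilon)$ completes the induction.

Finally, give a point of type $i$ and mark $W$ the true-class logit $0$ and the wrong-class logits $g^i+\epsilon'W(1,\dots,1)$, where $\epsilon'>0$. At every $\beta$, the score is strictly increasing in $W$ on each type, so its law is continuous. As $\epsilon'\downarrow0$, the losses and the fitted $\hat\beta$ converge to their unperturbed values, uniformly over samples. The finitely many strict inequalities in property 2 therefore separate the scores for all marks once $\epsilon'$ is small. The tuned score favours frequent types, and Lemma 3.1 finishes the proof. ∎
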